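# Posterior error of Bayesian networks under edge removals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kjærulff (1993) showed that the error caused by removing edges from a Bayesian network can be computed locally, is additive, and does not increase with distance. His error bound holds before evidence arrives, and he asked for one that holds afterwards. We prove such a bound for every junction tree and every set of observed variables. Divide the tree into connected blocks. Up to a constant factor, the root mean square posterior error at a query is at most the sum of the square roots of the information lost in the blocks, each weighted by the attenuation between the block and the query. A corresponding bound holds for the posterior Kullback-Leibler divergence. The constants are absolute, and neither the probability of the evidence nor the ratio between exact and approximate tables enters. On every tree the best choice of blocks gives the worst-case error, up to a constant and the square root of an iterated logarithm of the attenuation. It follows that, under attenuation at rate $\gamma$ per link, sufficiently weak edges can be removed throughout a tree if $\gamma$ times its branching number is below one, and in general not if it is above one.

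**Key words.** Bayesian network, junction tree, edge removal, posterior evidence, Kullback-Leibler divergence, contraction coefficient, branching number.

## 1 Introduction

Inference in a Bayesian network can be made cheaper by deleting weak dependences from its triangulated graph. Kjærulff (1993, 1994) developed this method, and Theorems 11–13 of the 1993 report describe its error. The divergence caused by one removal is a conditional mutual information within one clique. The divergences of successive removals add up. The effect of a change in one clique does not increase along the junction tree. These results give no rate of attenuation, and the report leaves a good bound under posterior evidence as an open problem.

Later bounds on the posterior error are mainly of two kinds. Those of the first kind use the total divergence. Van Engelen (1997) divides it by the probability of the evidence, and Choi, Chan & Darwiche (2005) give evidence-dependent bounds for a related deletion scheme. Averaging over the evidence avoids the division, but the total still counts a remote removal as heavily as one next to the query.

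Bounds of the second kind use the extreme ratios between exact and approximate tables (Chan & Darwiche 2005). They can be combined with contraction along paths (Boerlage 1992, Ihler, Fisher & Willsky 2005). However, they can be infinite for an edge of arbitrarily small mutual information. Ihler et al. also consider a Kullback-Leibler measure, for which their propagation rules are approximations.

Several neighbouring problems have been studied as well. Polyanskiy & Wu (2017) and Wright & Smith (2018) quantify the contraction of discrepancies through a network. Chen, Peng & Liu (2017) and Cui, Liu & Tong (2024) compare marginals under correlation decay. For filtering along a chain, time-uniform bounds go back at least to Boyen & Koller (1998); recent ones are due to González, Akyildiz, Crisan & Míguez (2026) and Del Moral & Gerber (2026). Hopkins & Li (2024) treat adversarial corruption of broadcast processes on trees. Bhattacharyya, Cormode, Fu & Meel (2026) estimate the total variation distance between two given models by a randomized algorithm.

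We establish locality, accumulation, and attenuation under evidence in a single inequality. For any division of the junction tree into connected blocks $B$,

$$\text{root mean square posterior error}\ \le\ 3\sum_B \theta_B\,\min\{1,\sqrt{\delta(B)}\}.$$

Here $\delta(B)$ is the information lost in $B$, computed from the prior tables, and $\theta_B\le1$ measures the influence of $B$ on the query. With one block this is the additive bound. With many blocks it can remain small while the total loss of information tends to infinity. In that situation the exact and approximate distributions of the evidence may be nearly singular, and the main task of the proof is to control the change from one to the other. To our knowledge, this is the first bound of its kind for general junction trees that needs only the mutual informations as local errors, and the first with a nearly matching lower bound on every tree.

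Section 2 fixes the notation. Section 3 proves the upper bounds and shows how to bound the weights from single tables. Section 4 selects the blocks, and Section 5 proves the lower bound and the threshold. Section 6 gives two examples which explain the form of the theorems, and Section 7 lists what remains open.

## 2 Terminology

### 2.1 Rooted junction trees and hybrids

All variables have finitely many states, and logarithms are natural unless a base is shown. We write $D(f\|g)=\sum f\log(f/g)$, and $f\ll g$ if $f$ vanishes wherever $g$ does.

Let $p$ factorize on a triangulated graph with vertex set $V$. An edge $\{\alpha,\beta\}$ contained in a unique clique $C$ is removed by replacing the table $p_C$ with $p_{C\setminus\{\alpha\}}\,p_{C\setminus\{\beta\}}/p_{C\setminus\{\alpha,\beta\}}$. Let $q$ be the result of any series of removals. By Theorems 11 and 12 of Kjærulff (1993), $D(p\|q)$ is the sum of the conditional mutual informations of the removed edges.

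Let $T$ be a junction tree of the original graph, in which neighbouring cliques may have been merged. Its nodes $j$ carry universes $C_j\subseteq V$. Fix a root $0$, a set of query variables $Y\subseteq C_0$, and a set of observed variables $E\subseteq V$.

Let $S_j$ be the separator between $j$ and its parent, with $S_0=\emptyset$, and let $R_j=C_j\setminus S_j$. The sets $R_j$ partition $V$, and

$$p=\prod_j p(R_j\mid S_j),\qquad q=\prod_j q(R_j\mid S_j),\qquad p\ll q. \tag{1}$$

Our upper bounds use nothing about $p$ and $q$ beyond (1). At a separator state $s$ with $q(s)=0$ we choose $q(\cdot\mid s)$ arbitrarily, and if $p(s)=0$ we put $p(\cdot\mid s)=q(\cdot\mid s)$.

The *local loss* at $j$ is

$$\delta_j=\mathbb E_p\log\frac{p(R_j\mid S_j)}{q(R_j\mid S_j)}=D(p_{C_j}\|q_{C_j})-D(p_{S_j}\|q_{S_j})\ \ge0 .$$

The local losses sum to $D(p\|q)$. For instance, if at most one edge is removed from each universe and none from a separator, then $\delta_j$ is the conditional mutual information of the edge removed from $C_j$. For a set $B$ of nodes put

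$$\delta(B)=\sum_{j\in B}\delta_j,\qquad \sigma(B)=\min\{1,\sqrt{\delta(B)}\}.$$

A *block* is a connected set of nodes, and its *top* is its node nearest to the root. Let $T_v$ consist of $v$ and its descendants, and let $N_v=\bigcup_{j\in T_v}R_j$. A set of nodes is *ancestral* if it is closed under taking parents. Each ancestral set $A$ defines a *hybrid*

$$r_A=\prod_{j\in A}p(R_j\mid S_j)\prod_{j\notin A}q(R_j\mid S_j).$$

Thus $r_\emptyset=q$ and $r_T=p$. The hybrid $r_A$ has the same marginal as $p$ on $\bigcup_{j\in A}C_j$. Hence, for ancestral sets $A\subseteq A'$,

$$r_{A'}\ll r_A\quad\text{and}\quad D(r_{A'}\|r_A)=\delta(A'\setminus A). \tag{2}$$

Under every hybrid, $N_v$ is independent of the remaining variables given $S_v$. The marginal on $V\setminus N_v$ is the product of the factors with $j\notin T_v$.

### 2.2 Measures of error

For probability functions $f,g$ on the same set, let $t(f,g)=\frac12\sum|f-g|$. This is the largest absolute error in the probability of an event. The Hellinger distance and the sine distance are

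$$H(f,g)=\|\sqrt f-\sqrt g\|_2,\qquad d(f,g)=\Big(1-\big(\textstyle\sum\sqrt{fg}\big)^2\Big)^{1/2}.$$

The latter is a metric, since it is proportional to the Frobenius distance between the projections onto $\sqrt f$ and $\sqrt g$. Hilbert's distance $h(f,g)$ is $\max\log(f/g)-\min\log(f/g)$, taken over the common support, and is infinite if the supports differ. We use the standard inequalities

$$t\le d\le H\le\sqrt D,\qquad d\le\tanh(h/4). \tag{3}$$

The last is Kantorovich's inequality. If $u=\sqrt{f/g}$ has extreme values $m$ and $M$, then $\sum g\,(M-u)(u-m)\ge0$. This gives $\sum\sqrt{fg}\ge(1+mM)/(m+M)\ge2\sqrt{mM}/(m+M)=1/\cosh(h/4)$.

For a hybrid $r$, with $e$ ranging over the configurations of $E$, define

$$F(r)^2=\sum_e r(e)\,d\big(r(Y\mid e),q(Y\mid e)\big)^2,\qquad G(r)=\sum_e r(e)\,D\big(r(Y\mid e)\,\|\,q(Y\mid e)\big).$$

Then $F\le\sqrt G$. The quantities of interest are $F(p)$ and $G(p)$, where the evidence is generated by the exact network and processed by the approximate one. By (3), $F(p)$ bounds the root mean square of the largest absolute posterior error. That error therefore exceeds $xF(p)$ with probability at most $x^{-2}$.

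### 2.3 Attenuation coefficients

For a stochastic matrix $K$, let $\theta(K)$ and $\lambda(K)$ be the largest values of $d$ and of $h$ between two rows. The same bounds hold between any two mixtures of rows. For $d$ this follows from the concavity of $\sum\sqrt{fg}$ in each argument. For $h$ it follows from the bilinearity of the inequalities $f(y)g(y')\le e^\lambda f(y')g(y)$.

We need two published results. The first is inequality (2) of Ordentlich & Polyanskiy (2022):

$$D(fK\|gK)\le\theta(K)^2D(f\|g). \tag{4}$$

The second is the theorem of Birkhoff (1957) that $\tanh(\lambda(K)/4)$ is the contraction coefficient of $K$ for $h$. In particular,

$$\tanh(\lambda(KK')/4)\le\tanh(\lambda(K)/4)\tanh(\lambda(K')/4). \tag{5}$$

**Definition 1** Let $v\ne0$, and let $o$ be a configuration of the outside evidence $E\setminus N_v$. For a hybrid $r$ with $r(o)>0$, let $K_v^{r,o}$ have the rows $r(Y\mid o,s)$, where $s$ ranges over the states of $S_v$ with $r(o,s)>0$. Put

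$$\theta_v(o)=\max_r\theta(K_v^{r,o}),\qquad \theta_v^2=\max_{r,\ s:\,r(s)>0}\ \sum_o r(o\mid s)\,\theta_v(o)^2,$$

$$\lambda_v=\max_{r,o}\lambda(K_v^{r,o}),\qquad \tau_v=\tanh(\lambda_v/4).$$

At the root put $\theta_0=\tau_0=1$ and $\lambda_0=\infty$. The coefficients $\theta_B,\lambda_B,\tau_B$ of a block are those of its top. □

Thus $\theta_v$ measures how far the state of $S_v$ can move the belief about $Y$, in mean square over the outside evidence. The coefficient $\tau_v$ is a worst-case version, and $\theta_v\le\tau_v\le1$ by (3).

If $v$ is a child of $j$, then

$$\lambda_v\le\lambda_j. \tag{6}$$

Indeed, for $j\neq0$, conditioning on $S_j$ expresses each row of $K_v^{r,o}$ as a mixture of the rows of $K_j^{r,o'}$, where $o'$ is the restriction of $o$ to $E\setminus N_j$.

## 3 Posterior error under a series of removals

### 3.1 The errors of the blocks add with weights

We pass from $q$ to $p$ by restoring one block at a time, working away from the root. Each step changes both the posterior and the distribution of the evidence. The first lemma handles the second effect. We write $\|\varphi\|_\mu^2=\sum\mu\varphi^2$.

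**Lemma 1** *Let $\mu'\ll\mu$ be probability functions of $(o,s,z)$ with the same marginal for $o$. Let $\varphi(o,z)\ge0$, and suppose that, for each $o$, the values of $\varphi(o,\cdot)$ on the support of $\mu$ differ by at most $\omega(o)$. Then*

$$\|\varphi\|_{\mu'}-\|\varphi\|_\mu\le\min\Big\{\|\omega\|_\mu,\ \Big(\sum_{o,s,z}\omega(o)^2\big(\sqrt{\mu'}-\sqrt\mu\big)^2\Big)^{1/2}\Big\}.$$

**Proof:** Let $m(o)$ and $M(o)$ be the least and greatest of these values. A function of $o$ has the same norm under both measures, so $m\le\varphi\le m+\omega$ gives the first bound.

For $0\le m\le x\le M$ we have $(x-M)(x+m)\le0\le(x+M)(x-m)$. Equivalently, $|x^2-mM|\le(M-m)x$. Since $mM$ depends on $o$ alone,

$$\|\varphi\|_{\mu'}^2-\|\varphi\|_\mu^2=\sum(\mu'-\mu)(\varphi^2-mM)\le\sum\omega\,\big|\sqrt{\mu'}-\sqrt\mu\big|\cdot\varphi\,\big(\sqrt{\mu'}+\sqrt\mu\big).$$

By the Cauchy-Schwarz inequality, the right side is at most the second bound times $\|\varphi\|_{\mu'}+\|\varphi\|_\mu$. Divide by this sum; if it is zero there is nothing to prove. □

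**Lemma 2** *Let $A$ be ancestral, and let $B$ be a block disjoint from $A$ whose top $v$ has its parent in $A$. Put $r=r_A$ and $r'=r_{A\cup B}$. Then*

$$F(r')\le F(r)+3\theta_v\sigma(B).$$

**Proof:** Let $o,z,s,y$ denote configurations of $E\setminus N_v$, $E\cap N_v$, $S_v$, and $Y$. The two hybrids agree outside $N_v$. With $k_{os}=r(Y\mid o,s)$ we therefore have

$$r(o,s,y,z)=r(o,s)\,k_{os}(y)\,r(z\mid s),\qquad r'(o,s,y,z)=r(o,s)\,k_{os}(y)\,r'(z\mid s).$$

Let $\kappa(s)$ be the divergence of $r'(z\mid s)$ from $r(z\mid s)$. Marginalization does not increase divergence, so $\sum_s r(s)\kappa(s)\le\delta(B)$ by (2). Definition 1 then gives

$$J:=\sum_{o,s}r(o,s)\,\theta_v(o)^2\kappa(s)\le\theta_v^2\delta(B),\qquad\sum_o r(o)\,\theta_v(o)^2\le\theta_v^2. \tag{7}$$

Denote the posteriors of $Y$ given $(o,z)$ under $r,r',q$ by $f_{oz},f'_{oz},g_{oz}$. The first two are the images of $r(S_v\mid o,z)$ and $r'(S_v\mid o,z)$ under the same matrix $K_v^{r,o}$. For fixed $o$, the chain rule for the pair $(s,z)$ gives

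$$\sum_z r'(z\mid o)\,D\big(r'(S_v\mid o,z)\,\|\,r(S_v\mid o,z)\big)\le\sum_s r(s\mid o)\,\kappa(s).$$

Together with (4), this yields

$$\mathbb E_{r'}D(f'_{oz}\|f_{oz})\le J\le\theta_v^2\delta(B). \tag{8}$$

Also $d(f'_{oz},f_{oz})\le\theta_v(o)$, since both posteriors are mixtures of rows of $K_v^{r,o}$. By (3), (7), and (8),

$$\|d(f'_{oz},f_{oz})\|_{r'}\le\theta_v\sigma(B). \tag{9}$$

Now put $\varphi(o,z)=d(f_{oz},g_{oz})$, so that $\|\varphi\|_r=F(r)$. As $z$ varies, $f_{oz}$ remains a mixture of rows of $K_v^{r,o}$, and $g_{oz}$ remains a mixture of rows of $K_v^{q,o}$. Hence the values of $\varphi(o,\cdot)$ differ by at most $\omega(o)=2\theta_v(o)$. The inequality $H^2\le D$, applied for each $s$, shows that $\sum\omega^2(\sqrt{r'}-\sqrt r)^2\le4J$. Lemma 1 and (7) give

$$\|\varphi\|_{r'}\le F(r)+2\theta_v\sigma(B). \tag{10}$$

Finally, $F(r')\le\|d(f'_{oz},f_{oz})\|_{r'}+\|\varphi\|_{r'}$ by the triangle inequality. Insert (9) and (10). □

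**Theorem 1** *Let $B_0,\dots,B_m$ be any partition of $T$ into blocks, with the root in $B_0$. Then*

$$F(p)\le\sigma(B_0)+3\sum_{i=1}^m\theta_{B_i}\,\sigma(B_i).$$

**Proof:** Order the blocks by the depths of their tops. Every union $B_0\cup\dots\cup B_i$ is then ancestral. The chain rule and (2) give

$$G(r_{B_0})\le D(r_{B_0}\|q)=\delta(B_0), \tag{11}$$

so $F(r_{B_0})\le\sigma(B_0)$. Apply Lemma 2 to $B_1,\dots,B_m$ in turn. □

### 3.2 The Kullback-Leibler divergence obeys the same law

The divergence has no triangle inequality. We use the following estimate in its place.

**Lemma 3** *Let $k,f,f_*$ be probability functions at pairwise Hilbert distance at most $\lambda<\infty$. Let $h(g,g_*)\le\lambda$ and $f\ll g$. Put $\Lambda(\lambda)=e^{2\lambda}+e^\lambda-2$. Then*

$$\Big|\sum k\log\frac fg-\sum k\log\frac{f_*}{g_*}\Big|\le\Lambda(\lambda)\max\{t(f,g),\,t(f_*,g_*)\}.$$

**Proof:** Work on the common support of $g$ and $g_*$. Put $w=g/g_*$. Put $u=k/f$ on the common support of $k,f,f_*$, and $u=1$ elsewhere. From $\log x\le x-1$ we get

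$$\sum k\log\frac{f_*\,g}{g_*f}\le\sum u\,(wf_*-f)=\sum uw\,(f_*-g_*)+\sum u\,(g-f).$$

Each of $u$ and $w$ takes its values in an interval $[a,ae^\lambda]$ containing 1. The values of $u$ therefore differ by at most $e^\lambda-1$, and those of $uw$ by at most $e^{2\lambda}-1$. The right side is thus at most $(e^{2\lambda}-1)\,t(f_*,g_*)+(e^\lambda-1)\,t(f,g)$. Interchanging the two pairs gives the other sign. □

**Lemma 4** *In the situation of Lemma 2, if $\lambda_v<\infty$, then*

$$\sqrt{G(r')}\le\sqrt{G(r)}+\Lambda(\lambda_v)\,\sigma(B).$$

**Proof:** Keep the notation from the proof of Lemma 2. Abbreviate $\theta=\theta_v$, $\lambda=\lambda_v$, $\Lambda=\Lambda(\lambda)$, and $\sigma=\sigma(B)$. Note that $\theta\le\lambda/4$ and $\lambda\le\Lambda/3$.

Whenever $r(o,s)>0$ and $r(o,z)>0$, define

$$\psi(o,s,z)=\sum_y k_{os}(y)\log\frac{f_{oz}(y)}{g_{oz}(y)}.$$

This is finite, because $k_{os}$ and $f_{oz}$ have the same support and $f_{oz}\ll g_{oz}$. Splitting $\log(f'/g)$ into $\log(f'/f)+\log(f/g)$ gives

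$$G(r')-G(r)=\mathbb E_{r'}D(f'_{oz}\|f_{oz})+\sum_{o,s,z}(r'-r)\,\psi. \tag{12}$$

By (8), the first term is at most $\lambda\theta\,\delta(B)$. It is also at most $\lambda\theta$, by (7) and

$$D(f'\|f)\le\sum(f'-f)\log(f'/f)\le\lambda\,t(f',f)\le\lambda\,\theta_v(o).$$

Hence it is at most $\lambda\theta\sigma^2$.

For each $o$, choose $z_*(o)$ minimizing $t(f_{oz},g_{oz})$ subject to $r(o,z)>0$. Lemma 3 and (3) give

$$|\psi(o,s,z)-\psi(o,s,z_*(o))|\le\Lambda\,\varphi(o,z).$$

The subtracted function depends only on $(o,s)$, whose distribution is the same under $r$ and $r'$. So the second term of (12) is at most $\Lambda\sum|r'-r|\varphi$. Apply the Cauchy-Schwarz inequality once with $|r'-r|\le r'+r$ and once with $|r'-r|=|\sqrt{r'}-\sqrt r|(\sqrt{r'}+\sqrt r)$. With (2), (3), and (10), this gives

$$\sum|r'-r|\,\varphi\le\sigma\,(\|\varphi\|_{r'}+\|\varphi\|_r)\le2\sigma\sqrt{G(r)}+2\theta\sigma^2.$$

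Consequently

$$G(r')\le G(r)+2\Lambda\sigma\sqrt{G(r)}+(\lambda\theta+2\Lambda\theta)\sigma^2\le\big(\sqrt{G(r)}+\Lambda\sigma\big)^2.\qquad\square$$

**Theorem 2** *Let $B_0,\dots,B_m$ be as in Theorem 1, with $\lambda_{B_i}<\infty$ for $i\ge1$. Then*

$$\sqrt{G(p)}\le\sqrt{\delta(B_0)}+\sum_{i=1}^m\Lambda(\lambda_{B_i})\,\sigma(B_i).$$

**Proof:** Start from (11) and apply Lemma 4 to the blocks in the same order as before. □

For $m=0$, Theorem 2 says that $G(p)$ is at most the sum of the mutual informations of the removed edges. The additive bound is thus retained with constant one.

To summarize both theorems, define for weights $c=(c_v)$

$$\Phi(c,\delta)=\min\sum_B c_{\mathrm{top}(B)}\min\{1,\sqrt{\delta(B)}\},$$

where the minimum is over all partitions of $T$ into blocks.

**Corollary 1** *We have $F(p)\le3\Phi(\theta,\delta)$. For every partition into blocks,*

$$\sqrt{G(p)}\le17\sum_B\tau_B\sqrt{\delta(B)}.$$

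*If $\Phi(\tau,\delta)<1/17$, then also $\sqrt{G(p)}\le17\,\Phi(\tau,\delta)$.*

**Proof:** The first claim follows from Theorem 1. For the second, merge all blocks with $\lambda_B>1/4$. By (6) their union is a block containing the root. It contributes at most the sum of their values $\sqrt{\delta(B)}$ to Theorem 2, and each of them has $\tau_B>1/17$. For the other blocks, convexity gives $\Lambda(\lambda_B)\le4\lambda_B\le17\tau_B$.

For the third claim, argue in the same way with an optimal partition. Each of its blocks with $\tau_B>1/17$ has $\sigma(B)<1$, and hence $\sigma(B)=\sqrt{\delta(B)}$. □

### 3.3 The weights can be bounded locally

Definition 1 ranges over all hybrids, but an upper bound can be read from the prior tables of single universes.

Let $v$ be a child of $j$. Suppose that $C_j$ has disjoint subsets $L$ and $M$ such that

1. $S_j\subseteq L$, or $Y\subseteq L$ if $j$ is the root,
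2. $S_v\subseteq M$, and
3. the separator of each other child of $j$ is contained in $L$ or in $M$.

Consider the matrices with rows $P(L\mid M=m,e)$, indexed by the states $m$ with $P(m,e)>0$. Here $P$ is $p$ or $q$, and $e$ is a fixed configuration of $(E\cap C_j)\setminus(L\cup M)$. Let $\gamma_v$ be the largest value of $\tanh(\lambda/4)$ among these matrices. If no such sets exist, put $\gamma_v=1$. When consecutive separators overlap, one may first merge universes to obtain disjoint ones.

**Theorem 3** *If $v$ is a child of $j$, then $\tau_v\le\gamma_v\tau_j$. Hence $\theta_v$ and $\tau_v$ are at most the product of the coefficients $\gamma$ along the path from the root to $v$.*

**Proof:** By (6) we may assume that $L$ and $M$ exist. Fix a hybrid $r$ and a configuration $o$ of $E\setminus N_v$. Summing out all other variables gives

$$r(l,m,o)=a(l)\,P(l,m,e)\,b(m),$$

where $P$ is the distribution whose factor $r$ uses at $j$, and $a,b\ge0$. Indeed, the contribution from each neighbour of $j$, and each finding in $L\cup M$, depends on $l$ alone or on $m$ alone.

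Multiplying the rows $P(L\mid m,e)$ by $a$ and normalizing does not increase their Hilbert distances. So the matrix $r(L\mid M,o)$ has contraction coefficient at most $\gamma_v$.

On the states of positive probability given $o$, the matrix $K_v^{r,o}$ is the product of $r(M\mid S_v,o)$, $r(L\mid M,o)$, and $r(Y\mid L,o)$. The first has coefficient at most 1. The last has coefficient at most $\tau_j$, since for $j\ne0$ its rows are rows of $K_j^{r,o'}$. Apply (5). □

**Corollary 2** *Suppose that $\delta_j\le\eta$ for all $j$, and $\gamma_v\le\gamma<1$ for all $v\neq0$.*

*(i) If every node has at most $b$ children and $b\gamma<1$, then $G(p)\le289\,\eta/(1-b\gamma)^2$.*

*(ii) If $T$ is a path, rooted anywhere, then $G(p)=O(\eta/(1-\gamma))$, with an absolute constant.*

**Proof:** For (i), use Corollary 1 with single nodes as blocks. For (ii), let the root be a block and cut both arms into blocks of length $\ell=\lceil1/(1-\gamma)\rceil$. Since $\gamma^\ell\le1/2$, the sum in Corollary 1 is at most $\sqrt\eta\,(1+4\sqrt\ell)$. □

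Neither bound depends on the size of the network or on the number of observed variables.

## 4 Selection of the blocks

A large block benefits from the square root, while small blocks benefit from attenuation. The following procedure balances the two. It is a form of the progressive filling used for max-min fair allocation. It also produces a certificate, from which the networks of Section 5 are built.

**Theorem 4** *Let all $c_v$ and $\delta_j$ be positive, and put $b_j=\min\{1,\sqrt{\delta_j}\}$. With $O(|T|^2)$ arithmetic operations and square roots one can find numbers $a_j>0$ and a partition into blocks such that*

$$\sum_{j\in T_v}a_j^2\le c_v^2,\qquad\sum_{j\in T_v}a_jb_j\le c_v\qquad\text{for all }v, \tag{13}$$

*and, with $W=\sum_j a_jb_j$,*

$$W\le\Phi(c,\delta)\le\sum_B c_{\mathrm{top}(B)}\,\sigma(B)\le5W.$$

**Proof:** For any block $B$, (13) and the Cauchy-Schwarz inequality give $\sum_{j\in B}a_jb_j\le c_{\mathrm{top}(B)}\sigma(B)$. So (13) implies $W\le\Phi(c,\delta)$.

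Increase a parameter $x$ from zero, keeping $a_j=xb_j$ at every node that is not yet frozen. When either inequality in (13) becomes an equality at an unfrozen node $v$, call $v$ *tight* and freeze all of $T_v$. The root is frozen after at most $|T|$ such events. The next event can always be found from subtree sums in $O(|T|)$ operations.

Let $\rho_j=b_j/a_j$ be the reciprocal of the freezing time of $j$. It does not decrease away from the root. The root is tight, and so is every node at which $\rho$ is larger than at its parent.

Form the blocks from the root outwards. Suppose that a tight node $v$ is to be a top.

If the second inequality of (13) is an equality at $v$, take $T_v$ as the block. Its cost is at most $c_v=\sum_{j\in T_v}a_jb_j$. Blocks of this kind cost at most $W$ in total.

Otherwise the first inequality is an equality, and we take $B=\{j\in T_v:\rho_j<2\rho_v\}$. The roots of the components of $T_v\setminus B$ are tight, and they become the next tops. The cost of $B$ is at most

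$$c_v\Big(\sum_{j\in B}\rho_j^2a_j^2\Big)^{1/2}\le2\rho_vc_v^2=2\rho_v\sum_{j\in T_v}a_j^2.$$

On the path from the root to any node $j$, the values of $\rho$ at successive tops at least double, and none exceeds $\rho_j$. Blocks of this second kind therefore cost at most $4\sum_j\rho_ja_j^2=4W$ in total. □

## 5 Sharpness of the bounds

### 5.1 The bound is nearly attained on every tree

For $0<x\le1$ put

$$w(x)=\frac{x}{\sqrt{\log(3+\log_2(1/x))}}\ \le x.$$

We use the inequality of McDiarmid (1989). If a function of independent variables changes by at most $u_j$ when the $j$th variable is changed, then it deviates from its mean by at least $x$ with probability at most $2\exp(-2x^2/\sum u_j^2)$.

**Theorem 5** *Let $T$ be any finite rooted tree. Let the weights $c_v\in(0,1]$ be non-increasing away from the root, with $c_0=1$, and let $\eta_j>0$. There is a Bayesian network with a junction tree of shape $T$, a binary query $Y$, a set $E$, and a removal of one edge from each universe, such that $\delta_j\le\eta_j$ and $\theta_v\le\tau_v\le c_v$ at all nodes, and*

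$$\sum_e p(e)\,t\big(p(Y\mid e),q(Y\mid e)\big)\ge\frac{\Phi(w(c),\eta)}{2400}.$$

**Proof:** Apply Theorem 4 to the weights $w(c_v)$ and the losses $\eta_j$. This gives $a_j$, $b_j$, and $W\ge\Phi(w(c),\eta)/5$. Put $\varepsilon=1/24$.

*The network.* Let $k(v)\ge0$ be the integer with $2^{-k(v)}\le c_v<2^{1-k(v)}$. Call $v$ a *gate* if it is the root or if $k(v)$ exceeds the value at its parent. Put $\ell_v=2^{-k(v)-1}$, so that $c_v/4<\ell_v\le c_v/2$.

Take independent uniform signs $X_j\in\{-1,1\}$. From the leaves to the root define

$$U_v=\varepsilon a_vX_v+\sum_{u\text{ child of }v}Z_u .$$

Here $Z_v$ is the point of $[-\ell_v,\ell_v]$ nearest to $U_v$ if $v$ is a gate, and $Z_v=U_v$ otherwise. All $U_v$ and $Z_v$ are odd, non-decreasing functions of the signs. Changing $X_j$ changes each of them by at most $2\varepsilon a_j$. Let

$$p(Y=1\mid Z_0)=(1+Z_0)/2\in[1/4,\,3/4].$$

Attach two observed signs $\alpha_j,\beta_j$ to each $X_j$. If $X_j=1$, both equal 1. If $X_j=-1$, their distribution is $(1+b_j\alpha_j\beta_j)/4$. The set $E$ consists of all these signs.

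The universe $C_j$ consists of $X_j,\alpha_j,\beta_j,Z_j$ and the variables $Z_u$ of the children of $j$, together with $Y$ if $j=0$. The moral graph is triangulated, $S_j=\{Z_j\}$ for $j\ne0$, and the edge $\{\alpha_j,\beta_j\}$ lies in the single clique $\{X_j,\alpha_j,\beta_j\}$.

Remove all these edges. This replaces each $b_j$ by 0 in the table of $(\alpha_j,\beta_j)$ and changes nothing else. By $\log x\le x-1$, we have $\delta_j\le b_j^2/2\le\eta_j$.

*The attenuation.* Fix $v\ne0$ and a hybrid. Given the outside evidence, the signs $X_j$ with $j\notin T_v$ are independent of $Z_v$. Let $u$ be the last gate on the path from the root to $v$, possibly $v$ itself. Then $\ell_u=\ell_v$.

With the outside signs fixed, a change of $Z_v$ changes $Z_u$ by at most $2\ell_u\le c_v$. Hence it changes $Z_0$ by at most $c_v$, and the probability of $Y=1$ by at most $c_v/2$. The log-odds has derivative at most $16/3$ on $[1/4,3/4]$. Thus $\lambda_v\le8c_v/3$, and $\tau_v\le c_v$.

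*The error.* By symmetry, $\sum_ep(e)\,p(Y=1\mid e)=1/2$. Under $q(\cdot\mid e)$ the $X_j$ are independent. The probability of $X_j=1$ is $4/5$ if $\alpha_j=\beta_j=1$, and 0 otherwise. Under $p$ the events $\alpha_j=\beta_j=1$ are independent and have probabilities $(5+b_j)/8$. So the mixture $\sum_ep(e)\,q(\cdot\mid e)$ makes the $X_j$ independent with means $b_j/5$.

For $0\le x\le1$, let $\mathbb E_x$ refer to independent signs with means $xb_j/5$, and put $m(x)=\mathbb E_xZ_0$. Then $m(0)=0$ and

$$\sum_ep(e)\,\big(q(Y=1\mid e)-p(Y=1\mid e)\big)=m(1)/2. \tag{14}$$

Differentiating the product measure, as in the Margulis-Russo formula, gives

$$m'(x)=\sum_j\frac{b_j}{10}\,\mathbb E_x\big[Z_0|_{X_j=1}-Z_0|_{X_j=-1}\big]. \tag{15}$$

Every difference in (15) is non-negative. The $j$th difference equals $2\varepsilon a_j$ whenever

$$|U_v|\le\ell_v-2\varepsilon c_v\quad\text{for all gates }v\text{ with }j\in T_v. \tag{16}$$

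Indeed, $a_j\le c_v$ at these gates. By induction along the path to the root, none of them truncates for either value of $X_j$.

It remains to estimate the probability of (16). We have $\mathbb E_0U_v=0$. Changing the means one at a time and using (13) gives $|\mathbb E_xU_v|\le\varepsilon c_v/5$. Moreover,

$$\ell_v-2\varepsilon c_v-\varepsilon c_v/5\ge c_v/8,\qquad\sum_{i\in T_v}a_i^2\le w(c_v)^2\le\frac{c_v^2}{\log(k(v)+2)}.$$

By McDiarmid's inequality, (16) fails at $v$ with probability at most

$$2\exp\Big(-\frac{\log(k(v)+2)}{128\,\varepsilon^2}\Big)=2\,(k(v)+2)^{-9/2}.$$

The gates on one path have distinct values of $k$, and $\sum_{k\ge0}2(k+2)^{-9/2}<1/2$. Hence (16) holds with probability at least $1/2$, and (15) gives $m'(x)\ge\varepsilon W/10$. By (14), the mean absolute error is at least $\varepsilon W/20=W/480$. □

Consider all networks on $T$ with $\theta_v\le c_v$ and $\delta_j\le\eta_j$. By Corollary 1 and Theorem 5, their worst mean absolute posterior error lies between

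$$\Phi(w(c),\eta)/2400\qquad\text{and}\qquad3\,\Phi(c,\eta).$$

In particular, the weights $\theta_B$ in Theorem 1 cannot be replaced by $\theta_B^{1+\xi}$ for any fixed $\xi>0$, whatever the constant. Since $\sqrt G\ge F$, the same lower bound applies to the divergence bounds of Corollary 1.

### 5.2 The branching number determines a threshold

Let $T$ now be an infinite, locally finite rooted tree, and let $|v|$ be the depth of $v$. A *cutset* is a set of nodes which meets every infinite path from the root. The *branching number* $\mathrm{br}(T)$ is the supremum of those $x>0$ for which $\sum_{v\in\Pi}x^{-|v|}$ is bounded away from zero over all cutsets $\Pi$ (Lyons 1990).

Fix $0<\gamma<1$. Consider all networks whose junction tree is $T$ truncated at some depth, and all queries at the root, observed sets, and series of removals with $\theta_v\le\gamma^{|v|}$ and $\delta_j\le\eta$. Let $\mathcal E(\eta)$ be the supremum of their mean absolute posterior errors.

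**Theorem 6** *If $\gamma\,\mathrm{br}(T)<1$, then $\mathcal E(\eta)\to0$ as $\eta\to0$. If $\gamma\,\mathrm{br}(T)>1$, then $\inf_{\eta>0}\mathcal E(\eta)>0$.*

**Proof:** In the first case, let $0<\xi<1$ and choose a cutset $\Pi$ with $\sum_{v\in\Pi}\gamma^{|v|}<\xi$. We may assume that no member of $\Pi$ is a descendant of another. The nodes outside the subtrees $T_v$, $v\in\Pi$, form a block $B_0$, which is finite by König's lemma. Apply Theorem 1 to $B_0$ and these subtrees, truncated at the given depth. This gives $\mathcal E(\eta)\le\sqrt{\eta|B_0|}+3\xi$, and the first claim follows.

In the second case, choose $x$ with $1/\gamma<x<\mathrm{br}(T)$. There is $\xi_0>0$ such that $\sum_{v\in\Pi}x^{-|v|}\ge\xi_0$ for all cutsets. Since $w(\gamma^k)x^k\to\infty$, there is $\xi_1\in(0,1]$ with $w(\gamma^k)\ge\xi_1x^{-k}$ for all $k$.

Given $\eta\le1$, choose $k_0$ such that $w(\gamma^k)\sqrt\eta\ge x^{-k}$ for $k\ge k_0$. Truncate $T$ at a depth $n\ge k_0+1/\eta$, and give each node the weight $w(\gamma^{|v|})$ and the loss $\eta$.

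In any partition, the tops of the blocks that reach depth $n$ form a cutset. Such a block either has at least $1/\eta$ nodes or has its top $v$ at depth at least $k_0$. In both cases its cost is at least $\xi_1x^{-|v|}$. Thus $\Phi\ge\xi_0\xi_1$, and Theorem 5 gives $\mathcal E(\eta)\ge\xi_0\xi_1/2400$. □

Additivity and the contraction (4) might suggest a bound of the form $G(p)=O(\sum_v\theta_v^2\delta_v)$. On a regular tree with $b$ children per node, this would make weak removals harmless whenever $b\gamma^2<1$. Theorem 6 refutes such a bound: the threshold is $b\gamma=1$. Removals preserve the prior marginals of single variables, but they can bias the posterior, and the biases can all have the same sign. A threshold of the same form governs the robust phase transitions of Pemantle & Steif (1999).

## 6 Two examples

### 6.1 Rare evidence

Let a switch be on with probability $\xi$. Let $\alpha$ and $\beta$ be uniform bits which are equal when the switch is on and independent when it is off. Removing $\{\alpha,\beta\}$ loses $\xi\log2$ of information. If we observe $\alpha$ and find the switch on, the posterior of $\beta$ is wrong by $1/2$, however small $\xi$ is. A bound in terms of the local losses must therefore allow for exceptional evidence of small probability, as Theorems 1 and 2 do.

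### 6.2 Attenuation measured without evidence

The outside evidence cannot be dropped from Definition 1, even for a tree with three nodes.

Let $m\geq2$, and let $Y$ be a bit with $p(Y=1)=m^{-2}$. Attach two conditionally independent branches $i=1,2$ as follows. The bit $X_i$ equals 1 if $Y=1$, and equals 1 with probability $1/m$ if $Y=0$. The variable $Q_i$ is independent and uniform on $m$ states. The observed variables $\alpha_i$ and $\beta_i$ are always equal. Their common value is $Q_i$ if $X_i=1$, and is independent and uniform otherwise. The root universe is $\{Y,X_1,X_2\}$, and the leaves are $\{X_i,Q_i,\alpha_i,\beta_i\}$.

Under $p$ the evidence is independent of $Y$. After both edges $\{\alpha_i,\beta_i\}$ are removed, the finding $\alpha_i=\beta_i$ favours $X_i=1$ by the factor $m$. For every $e$ with $p(e)>0$, the approximate odds of $Y=1$ are then

$$\frac1{m^2-1}\cdot\frac{m^2}{(2-1/m)^2}\ \ge\ \frac14 .$$

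The posterior error is thus at least $1/5-m^{-2}$. On the other hand, the root has no local loss, and the prior matrices $p(Y\mid X_i)=q(Y\mid X_i)$ have $\theta\le m^{-1/2}$. With these coefficients Theorem 1 would give $6m^{-1/2}$, which is false for large $m$.

## 7 Concluding remarks

The mutual informations used to select edges for removal also control the error under evidence. Losses add within a block, and the square roots of the block losses add with weights given by the attenuation. The blocks can be chosen within a factor of five of the optimum in quadratic time. A removal procedure can use this bound to accept larger losses far from the variables of interest.

Three questions remain. First, we do not know whether the gap between $c$ and $w(c)$ in Theorem 5 can be closed, and we have not optimized the constants. Second, the networks of that theorem may have large state spaces, and they satisfy the attenuation constraints along whole paths. Smaller errors may be possible if the state spaces are bounded or every link is required to contract. Third, the set of observed variables is fixed in advance. It would be useful to extend the bounds to the case where each observation is chosen in the light of earlier ones.
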